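# Learning Channel Codes from Separate Training Sets: A Sharp Threshold in the Finite Blocklength Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing finite blocklength guarantees for learning-based channel codes give the sender and the receiver the same training set. This paper studies what remains when their training sets are independent. On every discrete memoryless channel, separate training costs only a constant factor in code size, at any fixed excess error, once the number of messages exceeds $|\mathcal X||\mathcal Y|$ by a logarithmic factor. Short packets behave differently. We construct a family of channels, each containing a noiseless binary channel, on which sending one bit without shared randomness takes $(1-o(1))\log_2|\mathcal X|$ channel uses, however large the training sets are. We also locate the threshold to second order. Consider the channels that have the capacity $C$ and information variance $V>0$ of a given symmetric channel, and a bounded third moment. If $\log|\mathcal X|=O(n)$ and $|\mathcal Y|\ge n^7$, the minimax error with $M$ messages, an $L$-valued shared seed and unlimited training is

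$$\Big(1-\frac1M\Big)\,\mathcal Q\left(\frac{nC-\log\max\{M,|\mathcal X|/L\}}{\sqrt{nV}}\right)+o(1).$$

## I. Introduction

Short-packet systems are designed using finite blocklength bounds [2], which presuppose a channel model. Bernardo, Zhu and Evans [1] replaced the model by $m$ input-output samples. Their achievability bound is a random coding bound for the empirical channel plus a penalty that vanishes as $m\to\infty$. Their normal approximation also uses the samples to select the input distribution. Related guarantees are known for learned codebooks [3] and for learned decoding metrics and rates [4].

In these works, one training set produces the whole design. Both terminals must therefore hold the same data, or one must be told what the other has learned. Either option needs a reliable link before the code exists. It is natural to let each terminal use its own measurements instead, for example on a reciprocal channel. Both then know the channel to any desired accuracy, so one might expect the penalty to vanish as before.

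Two lines of work are close to this question. Compression with slightly different priors at the two ends is studied in [5]–[7], and Haramaty and Sudan [6] ask how much it costs without shared randomness. Replicable learning [8] asks independent runs of an algorithm to return the same output. Dixon *et al.* [9] and Chase, Moran and Yehudayoff [10] proved topological obstructions to replicability, and we owe to them the idea of applying a fixed-point theorem to a learner. Such results do not themselves limit communication. Different codes may be compatible, and the sender may use the channel to announce its choice. A converse has to exclude these possibilities too.

We show that the guarantees of [1] do not extend to separate training in general, and we identify where they stop. The contributions are as follows.

- **Achievability:** With $m$ linear in $n$ and polynomial in the alphabet sizes, one separately trained code competes with the best known-channel code on every channel. The number of messages is effectively raised to about $\max\{M,|\mathcal X||\mathcal Y|/L\}$ (Theorem 1).
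- **Converse:** Every symmetric channel embeds in a family of channels of the same capacity on which separate training is no better than guessing, for any $m$, until the block carries about $\log(|\mathcal X|/L)$ nats (Theorem 2).
- **Asymptotic Expansion:** For the channel class in the abstract, we find the minimax error up to $o(1)$ (Theorem 3). As $|\mathcal X|$ crosses a threshold, the largest code size falls from the usual normal approximation to a constant (Corollary 1).

Section II gives the model, Section III the non-asymptotic bounds and Section IV the asymptotic results. Section V concludes. The main proofs are in the appendices.

*Notation:* Logarithms are natural unless marked otherwise, and $[N]=\{1,\dots,N\}$. The standard Gaussian tail is $\mathcal Q$. We write TV for total variation distance and KL for relative entropy. An input law $P$ and a channel $W$ have joint law $P\times W$ and output law $PW$.

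## II. Problem Formulation

Let $W$ be an unknown discrete memoryless channel (DMC) with finite alphabets $\mathcal X$ and $\mathcal Y$. As in [1], a training set consists of $m$ independent pairs with law $W(y|x)/|\mathcal X|$. The sender holds a training set $\mathcal D$ and the receiver holds an independent one, $\mathcal D'$.

**Definition 1.** An $(M,n,m,L)$ *separately trained code* consists of

1. a uniform message $j\in[M]$ and a uniform seed $s\in[L]$, independent of each other and of $(\mathcal D,\mathcal D')$;
2. a stochastic encoder $f(x^n|j,s,\mathcal D)$;
3. a stochastic decoder $g(\hat\jmath|y^n,s,\mathcal D')$.

Let $\mathrm P_{\rm e}=\mathbb P[\hat\jmath\ne j\mid\mathcal D,\mathcal D']$ and $\bar e(W)=\mathbb E[\mathrm P_{\rm e}]$. The code is *$(\epsilon,\delta)$-reliable* on $W$ if $\mathbb P[\mathrm P_{\rm e}\le\epsilon]\ge1-\delta$.

The maps $f$ and $g$ include the learning algorithms, and they are fixed before the channel is chosen. Private randomness and computation are unrestricted. The case $L=1$ means that there is no shared randomness. It covers any learner from [1] that is run twice, with the encoder taken from one run and the decoder from the other.

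**Lemma 1.** An $(\epsilon,\delta)$-reliable code has $\bar e(W)\le\epsilon+\delta$. For every code, the averaged encoder $f_W(x^n|j,s)=\mathbb E_{\mathcal D}f(x^n|j,s,\mathcal D)$ is continuous in $W$, and

$$1-\bar e(W)\le\frac1{LM}\sum_{s,y^n}\max_j\sum_{x^n}f_W(x^n|j,s)W^n(y^n|x^n).\tag{1}$$

*Proof.* The first claim follows from $\mathrm P_{\rm e}\le1$, as in [1, Lemma 1]. The function $f_W$ is a polynomial in the entries of $W$. Finally, $\mathcal D'$ is independent of $(j,s,Y^n)$, so the decoder cannot beat maximum likelihood (ML) decoding for $f_W$. ∎

Let $\epsilon^*(K,n,W)$ be the least average error of a code with $K$ messages when $W$ is known. With a common training set, an optimal code for the empirical channel approaches $\epsilon^*(M,n,W)$ uniformly in $W$ as $m\to\infty$. We ask two questions.

- *When can separate training come close to this benchmark?*
- *When it cannot, how large is the error, and how much must the terminals share to remove the loss?*

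## III. Non-asymptotic Performance Bounds

We use two standard facts.

**Proposition 1 (Bounded differences [11]).** Let $F$ be a function of $N$ independent variables. Suppose that changing one variable changes $F$ by at most $1/N$. Then $\mathbb P[F\le\mathbb EF-\eta]$ and $\mathbb P[F\ge\mathbb EF+\eta]$ are each at most $e^{-2\eta^2N}$.

**Proposition 2 (Information-spectrum converse; see [2], [12]).** Let $X^n$ be a uniformly chosen codeword of a code with $K$ messages and average error $\epsilon$ on $W$, and let $Y^n$ be the output. For every distribution $Q$ on $\mathcal Y^n$ and every $\gamma>0$,
$$\mathbb P[W^n(Y^n|X^n)\le\gamma Q(Y^n)]\le\epsilon+\gamma/K.$$

### A. Achievability Result

**Theorem 1.** Let $\eta\in(0,\frac12]$, $\delta\in(0,1)$ and $\Delta=|\mathcal X||\mathcal Y|$. Put
$$N_0=\Big\lceil\frac{\Delta}{\eta^2}\log\frac{3n\Delta^2}{\eta^2}\Big\rceil,\qquad K=\Big\lceil\frac{M+N_0/L}{\eta^2}\Big\rceil .$$
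If $m\ge32\,n\Delta^3\eta^{-4}\log(4\Delta/\delta)$, there is an $(M,n,m,L)$ separately trained code that is $(\epsilon,\delta)$-reliable on every DMC $W$ from $\mathcal X$ to $\mathcal Y$, with
$$\epsilon=\Big(1-\frac1M\Big)\epsilon^*(K,n,W)+9\eta.\tag{2}$$

*Proof.* See Appendix A.

The terminals do not try to agree on a codebook. Each codeword has its own shifted grid for rounding the channel estimate. Two nearby estimates are rounded identically on most grids, so the terminals agree on most codewords. Rounding with a shared random shift is standard [8], [9]. Here the message supplies the shift, and the receiver need not know it in advance. The final derandomization follows Ahlswede's elimination argument [13].

*Remark:* The bound can be evaluated from data, as in [1]. On the event used in the proof, replacing $W$ in (2) by either terminal's empirical channel changes the right side by at most $\eta$.

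### B. Converse Result

Let $B$ be a DMC from $\mathcal U$ to $\mathcal Z$ with positive capacity. Let $q$ be its output law under the uniform input, and delete unreachable outputs so that $q_{\min}=\min_zq(z)>0$. Call $B$ *symmetric* if the law of $\log\frac{B(Z|u)}{q(Z)}$, for $Z\sim B(\cdot|u)$, does not depend on $u$. Noiseless, binary symmetric and erasure channels are examples. The mean of this law is the capacity $C$ and its variance is the dispersion $V$. Let $S_n$ be a sum of $n$ independent variables with this law.

**Definition 2.** A *$(d,\beta)$ port system* is a finite probability space $(\mathcal Y,\mu)$ with maps $z_1,\dots,z_d:\mathcal Y\to\mathcal Z$, each of law $q$, such that
$$\mu[z_i=z,\ z_{i'}=z']\le(1+\beta)q(z)q(z')\qquad(i\neq i').$$
For $\theta\in[0,1]^d$, define a DMC with input alphabet $[d]\times\mathcal U$ by
$$W_\theta(y|i,u)=\mu(y)\Big(1-\theta_i+\theta_i\frac{B(z_i(y)|u)}{q(z_i(y))}\Big).\tag{3}$$
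Let $\Theta=\{\theta\in[0,1]^d:\max_i\theta_i=1\}$.

The sender chooses a port $i$ and a symbol $u$. With probability $\theta_i$, the symbol passes through $B$ and the result appears as $z_i(Y)$. Otherwise the output is pure noise.

Every $W_\theta$ with $\theta\in\Theta$ contains $B$, so $\epsilon^*(M,n,W_\theta)\le\epsilon^*(M,n,B)$. Convexity gives $\mathrm{KL}(W_\theta(\cdot|i,u)\|\mu)\le\theta_iC$, so the capacity is exactly $C$. The uniform input on a port with $\theta_i=1$ achieves it, with information density distributed as $S_1$.

**Theorem 2.** Fix a symmetric $B$ and a $(d,\beta)$ port system. For every $(M,n,m,L)$ separately trained code there is $\theta\in\Theta$ such that, for all $K>0$,
$$\bar e(W_\theta)\ge\Big(1-\frac1M\Big)\mathbb P[S_n\le\log K]-\min\left\{\frac KM,\ \sqrt{e^{n\beta}-1+\frac{n^2LK}{d}}\right\}.\tag{4}$$
For $d\ge2$ and $\beta\in(0,1]$, a $(d,\beta)$ port system exists with $|\mathcal Y|\le|\mathcal Z|^2\big(2\log_2d/(\beta q_{\min})\big)^3$.

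*Proof.* See Appendix B.

The training size does not appear in (4). The bad channel weakens every port that the learner uses more often than average *when trained on that same channel*. Brouwer's theorem shows that such a channel exists. The signal that gets through is then spread thinly over many ports, and the receiver needs about $\log d$ nats to find it.

For example, let $B$ be a noiseless bit. Take $\mu$ uniform on $\mathbb F_2^k$, and $z_i(y)=\langle i,y\rangle$ for the $d=2^k-1$ nonzero vectors $i$. Then $\beta=0$, $|\mathcal X|=2d$ and $|\mathcal Y|=d+1$. Every $W_\theta$ with $\theta\in\Theta$ carries $n$ bits with zero error when it is known. Yet (4) with $L=1$ and $K=2^n$ gives
$$\max_{\theta\in\Theta}\bar e(W_\theta)\ge1-\frac1M-n\sqrt{2^n/d}\qquad\text{for every }m.\tag{5}$$
Sending one bit at a fixed error below $\frac12$ therefore takes $\log_2|\mathcal X|-O(\log\log|\mathcal X|)$ channel uses. In particular, once the input distribution is learned, [1, Theorem 1] has no analogue for separate training with a penalty that vanishes as $m\to\infty$.

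The same obstruction occurs on the multi-antenna Gaussian channel.

**Proposition 3.** Let $Y_t=Hx_t+N_t$ in $\mathbb R^d$, with independent standard Gaussian noise and $\sum_{t\le n}\|x_t\|^2\le\mathcal E$, where $\mathcal E>0$. Let the training inputs have any fixed law. For every separately trained code with $M=2$ and $L=1$, some $H$ of operator norm $1$ has
$$\bar e\ge\tfrac12-e^{\mathcal E/2}(n/d)^{1/4}.$$

*Proof.* See Appendix B.

When such an $H$ is known, antipodal signalling has error $\mathcal Q(\sqrt{\mathcal E})$ for every $d$.

## IV. Asymptotic Results

Theorems 1 and 2 leave a gap of about a factor $|\mathcal Y|$. We now close it under the moment condition used for normal approximations. The Berry–Esseen theorem [14, Ch. XVI.5] states that a sum $S$ of $n$ i.i.d. variables with mean $C$, variance $V>0$ and third absolute central moment at most $T$ satisfies
$$\sup_a\left|\mathbb P[S\le a]-\mathcal Q\Big(\frac{nC-a}{\sqrt{nV}}\Big)\right|\le\frac{6T}{V^{3/2}\sqrt n}.\tag{6}$$

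Fix a symmetric $B$ with capacity $C$ and dispersion $V>0$, and fix $T\ge\mathbb E|S_1-C|^3$. Let $\mathcal W(\mathcal X,\mathcal Y)$ be the set of DMCs from $\mathcal X$ to $\mathcal Y$ that have

- capacity $C$, and
- a capacity-achieving input whose information density has variance $V$ and third absolute central moment at most $T$.

These channels need not be symmetric. For alphabets $\mathcal X_n,\mathcal Y_n$, define
$$e_n(M,L)=\inf_m\ \inf_{(M,n,m,L)\text{ codes}}\ \sup_{W\in\mathcal W(\mathcal X_n,\mathcal Y_n)}\bar e(W).$$

**Theorem 3.** Suppose that $|\mathcal X_n|\ge2|\mathcal U|$, $\log|\mathcal X_n|=O(n)$ and $|\mathcal Y_n|\ge n^7$. Then, uniformly in $M,L\ge1$,
$$e_n(M,L)=\Big(1-\frac1M\Big)\mathcal Q\left(\frac{nC-\log\max\{M,|\mathcal X_n|/L\}}{\sqrt{nV}}\right)+o(1).\tag{7}$$

*Proof.* See Appendix C.

Apart from the chance of a lucky guess, a separately trained code behaves like an ordinary code with at least $|\mathcal X_n|/L$ messages. The output alphabet may be arbitrarily large. To allow this, the proof shows that a single codebook can nearly match its ensemble average on all channels whose information density is rarely large.

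**Corollary 1.** Under the assumptions of Theorem 3, suppose that
$$\mathcal Q\Big(\frac{nC-\log|\mathcal X_n|}{\sqrt{nV}}\Big)\to\epsilon_0\in[0,1].$$
Fix $\epsilon\in(0,1)$, and let $M_n^*$ be the largest $M$ with $e_n(M,1)\le\epsilon$.

1. If $\epsilon>\epsilon_0$, then $\log M_n^*=nC-\sqrt{nV}\,\mathcal Q^{-1}(\epsilon)+o(\sqrt n)$.
2. If $\epsilon<\epsilon_0$, then $M_n^*\le\lfloor\epsilon_0/(\epsilon_0-\epsilon)\rfloor$ for all large $n$. Equality holds for all large $n$ if the ratio is not an integer.

*Proof.* See Appendix D.

The loss is therefore all or nothing. If $\log|\mathcal X_n|\sim an$ with $a<C$, neither the capacity term nor the dispersion term is affected. If $a>C$, the minimax error is asymptotically that of guessing.

Finally, suppose that the two training sets have just their first sample in common. Its input is uniform on $\mathcal X_n$ and can serve as a seed with $L=|\mathcal X_n|$. By (7), the usual normal approximation is then achievable for the mean error. One shared sample thus accomplishes what no number of private samples can.

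## V. Summary and Future Work

We studied how far the guarantees of [1] depend on a common training set. It can be dropped on every DMC when there are sufficiently many messages. For short packets, dropping it can make communication impossible at every training size. For the classes in Theorem 3, the boundary between these cases is given by (7).

Two questions remain. Without a moment condition, our bounds do not decide whether the factor $|\mathcal Y|$ in Theorem 1 can be removed. Also, Theorem 3 places no bound on $m$, and the least training size near the threshold is unknown.

## Appendix A: Proof of Theorem 1

Both achievability proofs use *padded codebooks*. For an integer $R\ge1$, such a codebook $c$ has $N=LMR$ words $c_{s,j,r}\in\mathcal X^n$, which we also number by $k\in[N]$. Given $(s,j)$, the sender picks $r\in[R]$ privately and uniformly, and sends $c_{s,j,r}$. ML decoding of $j$ succeeds with probability
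$$\sigma(c,W)=\frac1N\sum_{s,y^n}\max_j\sum_rW^n(y^n|c_{s,j,r}).\tag{8}$$
Deleting one word lowers the outer sum by an amount in $[0,1]$. Hence changing one word changes $\sigma$ by at most $1/N$.

**Lemma 2.** Let the words be independent, with laws $P_k$. Let $Q_s$ be the average of $P_kW^n$ over the $MR$ indices with seed $s$. Suppose that $(P_k\times W^n)[W^n(Y^n|X^n)\le\gamma Q_s(Y^n)]\le\alpha$ for every $s$ and every index $k$ with that seed. Then
$$1-\mathbb E\sigma(c,W)\le(1-1/M)\alpha+MR/\gamma.$$

*Proof.* Say that a word with seed $s$ passes if $W^n(y^n|c_k)>\gamma Q_s(y^n)$. Output the message of the first passing word, or a uniform guess if none passes. Any fixed word passes with $Q_s$-probability at most $1/\gamma$. By independence and averaging over the transmitted index, an untransmitted word passes with probability at most $MR/\gamma$ in total. Otherwise, an error requires that the transmitted word fails and that the guess is wrong. ML decoding does at least as well. ∎

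**Codebook Generation:** Set
$$h=\lceil\Delta/\eta\rceil,\qquad\rho=\frac{\eta}{h\sqrt{n|\mathcal Y|}},\qquad R=\Big\lceil\frac{N_0}{LM}\Big\rceil.$$
Then $N\ge N_0\ge h$, $MR\le\eta^2K$ and $1+1/\rho\le3n\Delta^2/\eta^2$.

Write $W\approx W'$ if all entries of $\sqrt W-\sqrt{W'}$ are at most $h\rho$ in absolute value. We have $\mathrm{TV}(p,p')\le\|\sqrt p-\sqrt{p'}\|_2$, and the square of this norm is subadditive over products. Thus
$$W\approx W'\ \Longrightarrow\ \mathrm{TV}\big(W^n(\cdot|x^n),W'^n(\cdot|x^n)\big)\le\eta\quad\text{for all }x^n.\tag{9}$$
In that case, the errors of any fixed code on the two channels differ by at most $\eta$. So do the values of $\epsilon^*(\cdot):=\epsilon^*(K,n,\cdot)$.

Define, entry by entry,
$$v(W)=\big\lfloor\sqrt W/\rho\big\rfloor,\qquad\ell_k(v)=\lfloor(v+k)/h\rfloor.$$
There are at most $(1+1/\rho)^\Delta$ attainable values $v$. Fix a channel $W_v$ for each one. For each $k$ and each attainable label $\ell$, fix a channel $W_{k,\ell}$ with $\ell_k(v(W_{k,\ell}))=\ell$. Draw $c_k(\ell)$ uniformly from an optimal $K$-message code for $W_{k,\ell}$, independently over $(k,\ell)$. Let $c(v)$ be the padded codebook whose $k$th word is $c_k(\ell_k(v))$.

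Fix $v$. The words of $c(v)$ are independent. Since $W_{k,\ell_k(v)}\approx W_v$, each is drawn from a code with error at most $\epsilon^*(W_v)+2\eta$ on $W_v$. Take $\gamma=MR/\eta$. By Proposition 2, Lemma 2 applies with $\alpha=\epsilon^*(W_v)+3\eta$. Proposition 1 then gives
$$1-\sigma(c(v),W_v)\le(1-1/M)\epsilon^*(W_v)+5\eta\tag{10}$$
except with probability $e^{-2\eta^2N}$. Since $(1+1/\rho)^\Delta e^{-2\eta^2N}<1$, we can fix the words so that (10) holds for every $v$.

**Encoder and Decoder Design:** Let $\hat W,\hat W'$ be the two empirical channels, with unobserved rows set to uniform. Put $v=v(\hat W)$ and $v'=v(\hat W')$. The sender uses $c(v)$. The receiver uses the ML decoder for $c(v')$ on $W_{v'}$.

**Error Probability Analysis:** Suppose that an input occurs $m_x$ times in a training set. The Chernoff bound and $\mathrm{KL}(p\|p')\ge\|\sqrt p-\sqrt{p'}\|_2^2$ give
$$\mathbb P\Big[\big|\sqrt{\hat W(y|x)}-\sqrt{W(y|x)}\big|>t\ \Big|\ m_x\Big]\le2e^{-m_xt^2}.$$
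For $t\le1$, we have $\mathbb Ee^{-m_xt^2}\le e^{-mt^2/(2|\mathcal X|)}$. Take $t=\rho/2$. All entries of both square-root estimates are within $\rho/2$ of the truth, except with probability $4\Delta e^{-m\rho^2/(8|\mathcal X|)}\le\delta$.

On this event, $W\approx W_{v'}$. If the sender used $c(v')$, then (9) and (10) would bound the error by $(1-1/M)\epsilon^*(W)+7\eta$.

On the same event, $\|v-v'\|_\infty\le1$. A given entry of $\ell_k(v)$ therefore differs from that of $\ell_k(v')$ for at most one residue of $k$ modulo $h$. So $c(v)$ and $c(v')$ differ in at most $\Delta\lceil N/h\rceil\le2\eta N$ words. This adds at most $2\eta$ to the error and proves (2). ∎

## Appendix B: Proofs of Theorem 2 and Proposition 3

**Choice of the Channel:** Let $\nu_i(\theta)$ be the expected number of uses of port $i$ by the averaged encoder $f_{W_\theta}$, with uniform message and seed. These functions are continuous by Lemma 1, and $\sum_i\nu_i(\theta)=n$. Define a continuous map from $[0,1]^d$ to itself by
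$$\Phi_i(\theta)=\frac{n/d}{\max\{n/d,\ \nu_i(\theta)\}}.$$
By Brouwer's theorem, it has a fixed point $\theta$. Some $\nu_i(\theta)$ is at most $n/d$, so $\theta\in\Theta$. Moreover,
$$\theta_i\nu_i(\theta)\le n/d\qquad\text{for every }i.\tag{11}$$
We use this $\theta$ from now on.

**Truncation:** The next two steps use the truncated second moment method of channel resolvability [15]. Draw a word $((i_t,u_t))_{t\le n}$ from $f_{W_\theta}(\cdot|j,s)$. Given the word, declare each position $t$ *live* with probability $\theta_{i_t}$, independently. Let $\xi$ record the word and its live positions. Given $\xi$, the output has density
$$\Lambda_\xi(y^n)=\prod_{t\text{ live}}\frac{B(z_{i_t}(y_t)|u_t)}{q(z_{i_t}(y_t))}$$
with respect to $\mu^n$. Below, $\mathbb E_\mu$ and $\mathrm{Var}_\mu$ refer to $\mu^n$.

Put $\tau=\mathbb P[S_n>\log K]$. Restoring the omitted factors multiplies $\Lambda_\xi$ by an independent variable of mean one. Jensen's inequality therefore gives $\mathbb E_\mu(\Lambda_\xi-K)^+\le\tau$. Define
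$$F_{sj}=\mathbb E[\Lambda_\xi\mid s,j],\qquad\tilde F_{sj}=\mathbb E[\min\{\Lambda_\xi,K\}\mid s,j],\qquad b_{sj}=\mathbb E_\mu\tilde F_{sj}.$$
Then $1-\tau\le b_{sj}\le1$. The difference $F_{sj}-\tilde F_{sj}$ is nonnegative and has mean $1-b_{sj}$, so
$$\mathbb E_\mu\max_jF_{sj}\le\sum_j(1-b_{sj})+\mathbb E_\mu\max_j\tilde F_{sj}.\tag{12}$$
The right side is at most $M\tau+K$. With (1), this proves (4) with the term $K/M$.

For the other term, use
$$\mathbb E_\mu\max_j\tilde F_{sj}\le\max_jb_{sj}+\Big(\sum_j\mathrm{Var}_\mu\tilde F_{sj}\Big)^{1/2}$$
and $\sum_j(1-b_{sj})+\max_jb_{sj}\le1+(M-1)\tau$. By (1), (12) and concavity of the square root,
$$\bar e(W_\theta)\ge\Big(1-\frac1M\Big)(1-\tau)-\Big(\frac1{LM^2}\sum_{s,j}\mathrm{Var}_\mu\tilde F_{sj}\Big)^{1/2}.\tag{13}$$

**Variance Bound:** Let $\xi,\xi'$ be independent copies given $(s,j)$. Then $\mathrm{Var}_\mu\tilde F_{sj}$ is the expected covariance of $\min\{\Lambda_\xi,K\}$ and $\min\{\Lambda_{\xi'},K\}$ under $\mu^n$. Both functions take values in $[0,K]$ and have mean at most one. Their covariance is thus always at most $K$.

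Say that $\xi$ and $\xi'$ *collide* if some position is live in both and uses the same port. Without a collision, the joint law of the port outputs read by the two functions is at most $(1+\beta)^n$ times the product of the two marginal laws. The covariance is then at most $e^{n\beta}-1$.

Let $p_{sjt}(i)$ be the probability, given $(s,j)$, that position $t$ is live and uses port $i$. A union bound gives
$$\mathrm{Var}_\mu\tilde F_{sj}\le e^{n\beta}-1+K\sum_{t,i}p_{sjt}(i)^2.$$
By (11), $\sum_{s,j,t}p_{sjt}(i)=LM\theta_i\nu_i(\theta)\le LMn/d$. Hence $\sum_{s,j,t,i}p_{sjt}(i)^2\le(LMn)^2/d$. Substituting in (13) proves (4).

**A Small Port System:** We combine two standard constructions of small sample spaces. Let $w$ be a power of two between $\log_2d/(\beta q_{\min})$ and twice that number.

Apply Carathéodory's theorem to the vector of all pair marginals of the product law $q^w$. It gives a pairwise independent random vector $(\zeta_a)_{a\in\mathbb F_w}$ with marginals $q$, supported on at most $\binom w2|\mathcal Z|^2+1\le w^2|\mathcal Z|^2$ points.

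Choose distinct polynomials $\psi_1,\dots,\psi_d$ with coefficients in $\{0,1\}$ and degree at most $\log_2d$. Let $\omega$ be uniform on $\mathbb F_w$ and independent of $\zeta$. Put $y=(\omega,\zeta)$ and $z_i(y)=\zeta_{\psi_i(\omega)}$. Each $z_i$ has law $q$. Two of the polynomials agree at $\omega$ with probability at most $(\log_2d)/w\le\beta q_{\min}$. Hence
$$\mu[z_i=z,\ z_{i'}=z']\le q(z)q(z')+\beta q_{\min}q(z)\le(1+\beta)q(z)q(z').$$
Finally, $|\mathcal Y|\le w^3|\mathcal Z|^2$. This completes the proof of Theorem 2. ∎

**Proof of Proposition 3:** Let $\Sigma(H)=\mathbb E\sum_tX_tX_t^{\mathsf T}$, where the sender is trained on $H$. Its trace is at most $\mathcal E$. It is continuous in $H$, because the inputs are bounded and the training law is continuous in total variation.

Put $\varphi(\lambda)=\min\{1,\sqrt{\mathcal E/(d\lambda)}\}$, with $\varphi(0)=1$. By Brouwer's theorem, $H\mapsto\varphi(\Sigma(H))$ has a fixed point among the symmetric matrices with $0\preceq H\preceq I$. The least eigenvalue of $\Sigma(H)$ is at most $\mathcal E/d$. At the fixed point, therefore, $\|H\|=1$ and $H\Sigma(H)H\preceq(\mathcal E/d)I$.

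Fix a message, and let $X,X'$ be independent words from its averaged encoder. Put $Z=\sum_t\langle HX_t,HX'_t\rangle$ and $A_t=\mathbb E[HX_tX_t^{\mathsf T}H]$. Then $|Z|\le\mathcal E$ and $\sum_tA_t\preceq(2\mathcal E/d)I$. It follows that
$$\mathbb EZ^2\le n\sum_t\operatorname{tr}(A_t^2)\le n\operatorname{tr}\Big[\Big(\sum_tA_t\Big)^2\Big]\le\frac{4n\mathcal E^2}{d}.$$
The $\chi^2$-divergence of this message's output from pure noise is
$$\mathbb Ee^Z-1\le\frac{e^{\mathcal E}}{\mathcal E}\,\mathbb E|Z|\le2e^{\mathcal E}\sqrt{n/d}.$$
Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the output laws of the two messages are within total variation $\sqrt2\,e^{\mathcal E/2}(n/d)^{1/4}$. The error of any test is at least $(1-\mathrm{TV})/2$. ∎

## Appendix C: Proof of Theorem 3

Write $A=|\mathcal X_n|$, $\Gamma=\max\{M,A/L\}$ and $\mathcal W=\mathcal W(\mathcal X_n,\mathcal Y_n)$. We begin with achievability. Fix $\eta\in(0,\frac12)$.

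**Codebook Generation:** Put $b=C+(nT/\eta)^{1/3}$ and $G=\lceil e^bn^2/\eta^2\rceil$. We use two finite sets.

- $\mathcal P$ consists of the input laws whose entries are multiples of $1/\lceil nA^2/\eta\rceil$. Every input law is within $\ell_1$-distance $\eta/(nA)$ of $\mathcal P$.
- $\mathcal F$ consists of the $n$-tuples of nonnegative $A\times G$ matrices with row sums at most one and entries that are multiples of $G^{-2}$.

Their sizes satisfy $|\mathcal P|\le(nA^2/\eta+2)^A$ and $|\mathcal F|\le(G^2+1)^{nAG}$. Set
$$N_1=\lceil\eta^{-2}\log(|\mathcal P|^2|\mathcal F|)\rceil,\qquad R=\lceil N_1/(LM)\rceil,\qquad N=LMR.$$
Since $\log A=O(n)$, we have $\log N_1\le\log A+O(n^{1/3})$. Therefore, uniformly in $M$ and $L$,
$$\log(MR)\le\log\Gamma+O(n^{1/3}).\tag{14}$$

Order the input alphabet, and draw independent uniform variables $U_{kt}\in[0,1]$ for $k\in[N]$ and $t\in[n]$. For any input law $P$, let $c(P)$ be the padded codebook obtained by applying the quantile function of $P$ to these variables. Its words are independent with law $P^n$. Comparing distribution functions gives
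$$\mathbb P[c_k(P)\ne c_k(P')]\le nA\|P-P'\|_1.\tag{15}$$

Extend (8) to tuples $F=(F_1,\dots,F_n)$ of nonnegative matrices by using $\prod_tF_t(y_t|x_t)$ in place of $W^n$. A single matrix stands for the constant tuple. Let $\bar\sigma_P(F)$ be the ensemble average of $\sigma(c(P),F)$.

Apply Proposition 1 to the $N$ independent vectors $(U_{kt})_{t\le n}$. Since $(|\mathcal P||\mathcal F|+|\mathcal P|^2)e^{-2\eta^2N}<1$, we can fix these vectors so that, for all $P,P'\in\mathcal P$ and $F\in\mathcal F$:

- (a) $\sigma(c(P),F)\ge\bar\sigma_P(F)-\eta$;
- (b) $c(P)$ and $c(P')$ differ in at most a fraction $nA\|P-P'\|_1+\eta$ of their words.

The next lemma extends (a) to arbitrary output alphabets. Its proof samples outputs, in the manner of Maurey's empirical method.

**Lemma 3.** For every $P\in\mathcal P$, every DMC $W$ with input alphabet $\mathcal X_n$ and every output law $Q$,
$$\sigma(c(P),W)\ge\bar\sigma_P(W)-3\eta-np,\qquad\text{where } p=(P\times W)[W(Y|X)>e^bQ(Y)].$$

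*Proof.* For a matrix $F_t$, write $|F_t|=\sum_{x,y}P(x)F_t(y|x)$. The function $\sigma$ is nondecreasing in every matrix entry. Also, lowering the terms of a maximum reduces it by at most the sum of the reductions. Hence
$$F'\le F\text{ entrywise}\ \Longrightarrow\ \bar\sigma_P(F)-\bar\sigma_P(F')\le\prod_t|F_t|-\prod_t|F'_t|.\tag{16}$$

Let $W^\circ$ be $W$ with the entries $W(y|x)>e^bQ(y)$ set to zero. Then $|W^\circ|=1-p$, so (16) gives $\bar\sigma_P(W^\circ)\ge\bar\sigma_P(W)-np$.

Draw $y_{tg}\sim Q$ independently for $t\in[n]$ and $g\in[G]$, and set
$$H_t(g|x)=\frac{W^\circ(y_{tg}|x)}{G\,Q(y_{tg})}.$$
For each $(g_1,\dots,g_n)$, the sequence $(y_{tg_t})_t$ has law $Q^n$. Hence $\mathbb E\sigma(c,H)=\sigma(c,W^\circ)$ for every codebook $c$.

Each row sum of $H_t$ has mean at most one and variance at most $e^b/G\le\eta^2/n^2$. Normalize the rows whose sum exceeds one, and then round all entries down to multiples of $G^{-2}$. This gives a random $F\in\mathcal F$ with $F\le H$ and
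$$\mathbb E|H_t|-\mathbb E|F_t|\le\eta/n+1/G\le2\eta/n.$$
The pairs $(H_t,F_t)$ are independent over $t$, and $\mathbb E|H_t|\le1$. So (16) gives $\mathbb E\bar\sigma_P(F)\ge\mathbb E\bar\sigma_P(H)-2\eta=\bar\sigma_P(W^\circ)-2\eta$. Using (a), we conclude that
$$\sigma(c(P),W)\ge\mathbb E\sigma(c(P),H)\ge\mathbb E\sigma(c(P),F)\ge\bar\sigma_P(W^\circ)-3\eta.\qquad∎$$

**Encoder and Decoder Design:** For $W\in\mathcal W$, let $\Pi(W)$ be the nonempty set of capacity-achieving inputs that meet the two moment conditions. All capacity-achieving inputs induce the same output law. The moment conditions are therefore linear on them, and $\Pi(W)$ is convex.

The graph of $\Pi$ is compact. Indeed, capacity is continuous in $W$, and the moments are continuous in $(W,P)$. The latter holds on the boundary too, because a pair of joint probability $p$ has information density at most $\log(1/p)$ in absolute value.

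Cellina's approximate selection theorem [16] applies to any map from a compact metric space to nonempty convex subsets of a simplex that has a closed graph. For each $a>0$, it gives a continuous map $\pi$ from $\mathcal W$ to input laws such that every $(W,\pi(W))$ is within distance $a$ of some $(W^*,P^*)$ with $P^*\in\Pi(W^*)$.

Each terminal finds a member of $\mathcal W$ nearest to its empirical channel, applies $\pi$, and rounds the result to $\mathcal P$. Let $P$ and $P'$ be the results at the sender and the receiver, and let $W'$ be the receiver's member of $\mathcal W$. The sender uses $c(P)$. The receiver uses the ML decoder for $c(P')$ on $W'$.

**Error Probability Analysis:** Choose $a$ small and then $m$ large. The map $\pi$ is uniformly continuous, and empirical channels converge in probability uniformly in $W$. So, for every $W\in\mathcal W$, the following hold with probability at least $1-\eta$:

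- $P$ and $P'$ are within $\ell_1$-distance $2\eta/(nA)$ of $P^*$;
- corresponding rows of $W$, $W'$ and $W^*$ are pairwise within total variation $\eta/n$.

Apply Lemma 3 to $P'$, $W^*$ and $Q=P^*W^*$. Under $P^*$, Markov's inequality for the third moment shows that the information density exceeds $b$ with probability at most $\eta/n$. Under $P'$ we thus have $p\le3\eta/n$. Together with (15), this gives
$$\sigma(c(P'),W^*)\ge\bar\sigma_{P'}(W^*)-6\eta\ge\bar\sigma_{P^*}(W^*)-8\eta.$$
Lemma 2 with $\gamma=MR/\eta$, followed by (6) and (14), gives
$$1-\bar\sigma_{P^*}(W^*)\le\Big(1-\frac1M\Big)\mathcal Q\Big(\frac{nC-\log\Gamma}{\sqrt{nV}}\Big)+\eta+o(1).$$

Passing from $W^*$ to $W'$ costs at most $\eta$. Using the resulting decoder on $W$ costs another $\eta$. By (b), the sender's use of $c(P)$ costs at most $5\eta$, and the exceptional training event costs $\eta$. So $\bar e(W)$ exceeds the main term of (7) by at most $17\eta+o(1)$, uniformly in $W$, $M$ and $L$. Since $\eta$ is arbitrary, the upper bound follows.

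**Converse:** Take $d=\lfloor A/|\mathcal U|\rfloor$ and $\beta=n^{-5/4}$. Theorem 2 gives a port system with $O(n^{27/4})$ outputs, which fits inside $\mathcal Y_n$ for large $n$. Give the remaining outputs probability zero. Make the remaining inputs copies of one input of port 1. They count as uses of that port, so the proof of (4) is unchanged.

As shown after Definition 2, every $W_\theta$ with $\theta\in\Theta$ lies in $\mathcal W$. Apply (4) with $K=\Gamma/n^3$.

- If $\Gamma=M$, then $K/M=n^{-3}$.
- If $\Gamma=A/L$, then $n^2LK/d\le2|\mathcal U|/n$, while $e^{n\beta}-1\to0$.

In both cases, the subtracted term in (4) is $o(1)$. By (6),
$$\mathbb P[S_n\le\log\Gamma-3\log n]=\mathcal Q\Big(\frac{nC-\log\Gamma}{\sqrt{nV}}\Big)+o(1)$$
uniformly in $\Gamma$. This proves (7). ∎

## Appendix D: Proof of Corollary 1

By Theorem 3, uniformly in $M$,
$$e_n(M,1)=\Big(1-\frac1M\Big)\max\left\{\epsilon_0,\ \mathcal Q\Big(\frac{nC-\log M}{\sqrt{nV}}\Big)\right\}+o(1).$$

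Suppose that $\epsilon>\epsilon_0$. For $a>0$, put
$$M_\pm=\Big\lceil\exp\big(nC-\sqrt{nV}\,\mathcal Q^{-1}(\epsilon)\pm a\sqrt n\big)\Big\rceil.$$
For large $n$, the error is below $\epsilon$ at $M_-$ and above $\epsilon$ for every $M\ge M_+$. Since $a$ is arbitrary, the first claim follows.

Suppose that $\epsilon<\epsilon_0$, and put $M_0=\lfloor\epsilon_0/(\epsilon_0-\epsilon)\rfloor+1$. For large $n$, every $M\ge M_0$ has error at least $(1-1/M_0)\epsilon_0-o(1)>\epsilon$. Every fixed $M<\epsilon_0/(\epsilon_0-\epsilon)$ has error tending to $(1-1/M)\epsilon_0<\epsilon$. This proves the second claim. ∎
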